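# Convergence without paramonotonicity: proximal and variance-reduced methods for monotone variational inequalities in polyhedral Bregman setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterates of Bregman methods for finite-dimensional monotone variational inequalities whose solutions may lie where the gradient of the kernel blows up. The classical theory covers this case only for paramonotone operators, a class that excludes zero-sum games. We remove that hypothesis. For every boundary coercive Bregman function and every maximal monotone operator, any Bregman proximal point sequence with stepsizes bounded away from zero converges to a solution, provided one exists. The proof is a general convergence principle. It applies to continuous, strictly convex kernels on locally polyhedral sets whose Bregman distances have bounded level sets. For strongly convex kernels of this type, Lipschitz operators and suitable stepsizes, it also gives convergence of mirror-prox and optimistic mirror descent. With an oracle that is Lipschitz in mean, it gives almost sure convergence of a family of single-loop variance-reduced methods. One member of the family has complexity $\mathcal O(M+\sqrt M/\varepsilon)$ for sums of $M$ operators. Neither uniqueness nor strict complementarity is assumed.

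## 1 Introduction

Let $\mathcal X$ be a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $g$ be a proper convex lower semicontinuous function, which includes the indicator of any constraint, and let $K$ be the closure of $\operatorname{dom}g$. We seek $x^*\in\operatorname{dom} g$ such that
$$\langle F(x^*),u-x^*\rangle+g(u)-g(x^*)\ge0\qquad\forall u\in K,\tag{1.1}$$
where $F=\frac1M\sum_{i=1}^MF_i$ is monotone. We also treat the set-valued problem for a maximal monotone operator $T$ and a closed convex set $P$:
$$\text{find }x^*\in P,\ v^*\in T(x^*)\ \text{ with }\ \langle v^*,u-x^*\rangle\ge0\qquad\forall u\in P.\tag{1.2}$$

Bregman methods replace the squared Euclidean distance by the distance $D$ of a kernel $f$, such as the entropy. Their averaged iterates are well understood. The iterates themselves are harder to analyze. In Euclidean geometry, small steps imply that every cluster point is a solution. If $\nabla f$ blows up at the boundary, the steps are also small near boundary points that are not solutions [9].

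This obstacle already appears for the Bregman proximal point method. Eckstein [11] proved convergence when $T$ is a subdifferential, or when the closure of $\operatorname{dom}T$ lies in the interior of the kernel's domain. Censor, Iusem and Zenios [7], Burachik and Iusem [5], and Solodov and Svaiter [22] allowed boundary solutions, but assumed that $T$ is *paramonotone*. This means that $v\in T(x)$, $v'\in T(x')$ and $\langle v-v',x-x'\rangle=0$ imply $v\in T(x')$. A nonzero skew linear operator is never paramonotone. Special non-paramonotone problems were treated in [15]. To our knowledge, it has remained open whether monotonicity alone suffices. This is our first motivation.

The same obstacle appears in learning in games. Convergence of optimistic multiplicative weights was first shown for matrix games with a unique equilibrium [10]. The entropic results for extensive-form games in [17] also assume uniqueness. For matrix games, uniqueness was removed in [14] using adaptive stepsizes. The closest work to ours is that of Orabona [19], who proved convergence for smooth convex–concave problems on a product of two simplices. That result concerns one deterministic method with the entropy kernel, and a smooth problem.

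Our second motivation comes from finite sums. Alacaoglu, Malitsky and Cevher [2] asked for a method that converges under minimal assumptions and improves on the deterministic complexity. Alacaoglu and Malitsky [1] answered this in Euclidean geometry. In Bregman setups, the complexity $\mathcal O(M+\sqrt M/\varepsilon)$ appears in [1, 3], without convergence of the iterates. Wang and Zhang [24] state almost sure convergence for a single-loop Bregman method. Their argument passes to the limit in $\nabla f$ at a cluster point. It therefore does not cover boundary points in the entropy setup, which is the setup of their matrix game experiment.

**Table 1.** Convergence of the iterates for monotone problems.

| Ref. | Method | Kernel | Further restriction |
|---|---|---|---|
| [11] | proximal point | Bregman function | interior domain, or $T$ a subdifferential |
| [5, 7, 22] | proximal point | coercive Bregman function | paramonotonicity |
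| [19] | optimistic | entropy on simplices | smooth saddle problem |
| [24] | variance-reduced | strongly convex, $\nabla f$ continuous at cluster points | $F$ Lipschitz in mean |
| Theorem 3.2 | proximal point | Definition 2.1 | none |
| Theorems 3.3, 3.4 | variance-reduced, mirror-prox, optimistic | Definition 2.1, strongly convex | $F$ Lipschitz (in mean) |

We settle both questions for the *polyhedral Bregman kernels* of Definition 2.1. This class contains every boundary coercive Bregman function in the classical sense (Lemma 2.2). Only the domain of the kernel has to be locally polyhedral. The function $g$ and the operator $T$ may encode arbitrary convex constraints.

The main idea is as follows. Each vertex of a polytope containing the iterates has a *mass*, the total weight the iterates have placed on it. It also has a *depth*, essentially its Bregman distance from the current iterate. Monotonicity implies that if both are unbounded, their product is $o(t)$ at time $t$. The number of departures from a typical cluster point is bounded by the mass of a vertex that improves on such points. A typical visit therefore lasts much longer than the depth of that vertex. But this depth falls at a linear rate during the visit, which is impossible.

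Section 2 collects definitions and two lemmas. Section 3 contains the algorithms and the main results. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

A closed convex set is *locally polyhedral* if its intersection with every closed cube is a polytope or is empty.

Let $f:P\to\mathbb R$ be convex, extended by $+\infty$ outside $P$, and put $P^\circ=\operatorname{dom}\partial f$. For $x\in P^\circ$ we fix a subgradient $\nabla f(x)$ and set
$$D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge0 .$$
For $u\in P$ and $x,x^+\in P^\circ$,
$$D(u,x^+)-D(u,x)+D(x^+,x)=\langle\nabla f(x)-\nabla f(x^+),u-x^+\rangle.\tag{2.1}$$

**Definition 2.1.** The function $f$ is a *polyhedral Bregman kernel* on $P$ if:

- $P$ is locally polyhedral;
- $f$ is continuous and strictly convex on all of $P$;
- the sets $\{x\in P^\circ:D(u,x)\le c\}$ are bounded for all $u\in P$ and $c\in\mathbb R$.

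The last condition is automatic when $P$ is bounded or $f$ is strongly convex. The next lemma is known [16, 20, 23], and we include its short proof.

**Lemma 2.1.** *Let $f$ be a polyhedral Bregman kernel, and let $\{x_k\}\subset P^\circ$ and $\{u_k\}\subset P$ be bounded.*

*(i) If $D(u_k,x_k)\to0$, then $u_k-x_k\to0$.*

*(ii) For $u\in P$, $D(u,x_k)\to0$ if and only if $x_k\to u$.*

*Proof.* The subgradient inequality at the midpoint gives
$$D(u,x)\ge f(u)+f(x)-2f\big(\tfrac{u+x}2\big).$$
The right side is continuous and is positive for $u\ne x$. Compactness gives (i) and one direction of (ii).

Near $u$, the set $P$ coincides with a cone with apex $u$. So if $x_k\to u$, then $2x_k-u\in P$ for large $k$. The subgradient inequality at that point gives
$$D(u,x_k)\le f(u)+f(2x_k-u)-2f(x_k)\to0.\qquad\square$$

**Definition 2.2** (see [5, 7, 22]). Let $P$ be closed and convex with nonempty interior. A *boundary coercive Bregman function* is a continuous, strictly convex function on $P$ that is continuously differentiable on $\operatorname{int}P$ and has these properties:

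- (a) $\{x\in\operatorname{int}P:D(u,x)\le c\}$ is bounded for all $u\in P$ and $c\in\mathbb R$;
- (b) if $x_k\in\operatorname{int}P$ and $x_k\to u$, then $D(u,x_k)\to0$;
- (c) if $x_k\in\operatorname{int}P$ tends to a boundary point, then $\langle\nabla f(x_k),y-x_k\rangle\to-\infty$ for every $y\in\operatorname{int}P$.

For compact $P$, the following fact is due to Pauwels [20].

**Lemma 2.2.** *Every boundary coercive Bregman function is a polyhedral Bregman kernel.*

*Proof.* By (c) and the monotonicity of $\partial f$, there are no subgradients at boundary points. Thus $P^\circ=\operatorname{int}P$, and only local polyhedrality needs proof.

Fix $u\in P$. By (b), there is $r>0$ such that $D(u,x)\le1$ for all interior points $x$ with $\|x-u\|<r$. Consider the ray from $u$ through an interior point $y\ne u$. Suppose it contains a boundary point $b\neq u$ with $\|b-u\|<r$. Then $b$ lies beyond $y$. For $x$ between $y$ and $b$, we have $u-x=\kappa(y-x)$ with $\kappa\ge1$. Letting $x\to b$, property (c) gives $D(u,x)\to\infty$, a contradiction.

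Passing to limits, the ray from $u$ through any other point of $P$ stays in $P$ up to distance $r$. The same holds, with a smaller $r$, at each point $u$ of the intersection $Q$ of $P$ with a cube. So $u$ has a neighborhood containing no extreme point of $Q$ other than possibly $u$. By compactness, $Q$ has finitely many extreme points. $\square$

## 3 Algorithms and convergence analysis

### 3.1 The algorithms

For (1.2) we consider the Bregman proximal point method, with errors $e_k$ as in [12]:
$$\nabla f(x_k)=\nabla f(x_{k-1})-\alpha_kv_k+e_k,\qquad x_k\in P^\circ,\quad v_k\in T(x_k).\tag{3.1}$$

For (1.1) we use the following assumptions.

**(A1)** Problem (1.1) has a solution $x^*$.

**(A2)** $F$ is monotone and $L$-Lipschitz on $K$.

**(A3)** For $x,w\in K$, an oracle returns a random vector $\delta$, taking finitely many values, with
$$\mathbb E\,\delta=F(x)-F(w),\qquad\mathbb E\|\delta\|_*^2\le\bar L^2\|x-w\|^2 .$$

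**(A4)** $f$ is a polyhedral Bregman kernel on a set $P\supset K$ and is $1$-strongly convex on $K$. For all $\alpha>0$ and $y\in\mathcal X$, the minimizer $x^+$ of $\alpha g+f-\langle y,\cdot\rangle$ lies in $P^\circ$ and satisfies $y-\nabla f(x^+)\in\alpha\,\partial g(x^+)$.

Assumption (A3) covers $\delta=F_\xi(x)-F_\xi(w)$ for the variable oracle of [1, 24], and mini-batch averages of it. The last part of (A4) is the usual optimality condition of a proximal step. By the sum rule, it holds if $f$ is differentiable near $K$. It also holds if $f$ is essentially smooth relative to the affine hull of $P$ and $\operatorname{dom}g$ meets the relative interior of $P$.

Fix $\gamma,\theta\in(0,1]$, an integer $N$, and weights $\pi_{s,j}\ge0$ for $s\ge0$ and $j\in\mathbb Z$. The weights vanish unless $s-N\le j\le s$, and they satisfy
$$\sum_j\pi_{s,j}=1,\qquad\pi_{s,s}\ge\gamma\quad(s\ge0),\qquad\qquad\sum_s\pi_{s,j}=1\quad(j\ge1).$$

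**Algorithm 1.** Take $x_0\in K\cap P^\circ$, and set $w_{-1}=x_0$ and $x_j=x_0$ for $j<0$. For $s=0,1,\dots$:

1. Choose a snapshot $w_s\in K$, possibly at random from a finite set, such that
$$\theta\|x-w_s\|^2\le\sum_j\pi_{s,j}\|x-x_j\|^2\quad\text{for all }x.$$
2. Call the oracle at $(x_s,w_{s-1})$, with fresh randomness, to get $\delta_s$.
3. Set
$$x_{s+1}=\arg\min_x\Big\{\alpha g(x)+\alpha\langle F(w_s)+\delta_s,x\rangle+\sum_j\pi_{s,j}D(x,x_j)\Big\}.$$

The estimator $F(w_s)+\delta_s$ comes from [2]. We single out two choices of weights and snapshots.

*Recent snapshots.* Take $\pi_{s,s}=\gamma<1$, $\pi_{s,s-1}=1-\gamma$, $w_s\in\{x_s,x_{s-1}\}$ and $\theta=\min\{\gamma,1-\gamma\}$. This is the iteration of Wang and Zhang [24]. If $w_s=x_s$ for all $s$, one may take $\theta=\gamma\le1$.

*Periodic snapshots.* Let $M\ge2$ and $q=M\lfloor s/M\rfloor$. Let $w_s$ be the mean of $x_{q-M+1},\dots,x_q$. Give each of these $M$ indices weight $M^{-2}$, and give the index $s$ an additional weight $1-1/M$. The conditions hold with $\gamma=1/2$, $\theta=1/M$ and $N=2M$. This averaging follows [1], and only running sums of $x_j$ and $\nabla f(x_j)$ need to be stored.

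### 3.2 A convergence principle

All our convergence results follow from one statement about sequences.

**Theorem 3.1.** *Let $P$ be a polytope. For $k\ge1$, let $x_k\in P$, let $\ell_k$ be an affine function, and let $\alpha_k\ge\underline\alpha>0$. Put $Y_n=\sum_{k\le n}\alpha_k\ell_k$. Suppose that:*

*(C1) $\ell_j(x_k)+\ell_k(x_j)\le0$ for all $j,k$;*

*(C2) $x_{k+1}-x_k\to0$;*

*(C3) for every $u\in P$ there is $\rho(u)\in\mathbb R$ such that $E_n(u)=\rho(u)+Y_n(u)$ satisfies $\liminf_nE_n(u)\ge0$, and along any subsequence, $E_n(u)\to0$ if and only if $x_n\to u$.*

*Then $\{x_k\}$ converges.*

In the simplest application, $\ell_k(u)=\langle v_k,u-x_k\rangle$. Then (C1) is monotonicity and $E_n(u)=D(u,x_n)+o(1)$.

We prove the theorem through three lemmas, all under (C1)–(C3). Intersecting $P$ with the affine hull of the sequence, we may assume that the points $x_k$ affinely span $P$. Let $V$ be the vertex set of $P$, and write $\|\ell\|_P=\max_P|\ell|$. For each $k$, fix a convex combination
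$$x_k=\sum_{a\in V}\lambda_k(a)\,a .$$

It is convenient to use continuous time, written as a superscript. Put $t_k=\alpha_1+\dots+\alpha_k$ and $t_0=0$. For $t\in(t_{k-1},t_k]$, let $x^t=x_k$, $\ell^t=\ell_k$ and $\lambda^t=\lambda_k$. Define
$$Y^t=\int_0^t\ell^s\,ds,\qquad E^t=\rho+Y^t,\qquad m^t(a)=\int_0^t\lambda^s(a)\,ds .$$
We call $m^t(a)$ the mass and $Y^t(a)$ the depth of the vertex $a$. Applying (C3) at the vertices gives a constant $C_0$ with
$$Y^t\ge-C_0\quad\text{on }P,\text{ for all }t.\tag{3.2}$$

Moreover, for every $u\in P$ and $\epsilon>0$, there are $\beta>0$ and $r\in(0,\epsilon]$ such that for all large $t$,
$$\|x^t-u\|<r\ \Rightarrow\ E^t(u)\le\beta,\qquad\qquad E^t(u)\le2\beta\ \Rightarrow\ \|x^t-u\|\le\epsilon.\tag{3.3}$$
To see this, use (C3) to choose $\beta$ so that $E_n(u)\le2\beta$ forces $\|x_n-u\|\le\epsilon/2$ for large $n$. Then choose $r$ so that $\|x_n-u\|\le2r$ forces $E_n(u)\le\beta$ for large $n$. Since $E^t(u)$ lies between $E_{k-1}(u)$ and $E_k(u)$, condition (C2) gives (3.3).

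**Lemma 3.1.** $\int_0^t\|\ell^s\|_P\,ds=\mathcal O(t)$ *as $t\to\infty$.*

*Proof.* Fix $j$. By (C1), $\ell^s(x_j)\le\|\ell_j\|_P$ for all $s$. Using (3.2) and $|h|=2h_+-h$, we get
$$\int_0^t|\ell^s(x_j)|\,ds\le2t\|\ell_j\|_P+C_0 .$$
Finitely many points $x_j$ affinely span $P$, and the values of an affine function at these points control its norm. $\square$

The next lemma is the key estimate.

**Lemma 3.2.** *Let $a\in V$ satisfy $m^t(a)\to\infty$ and $\sup_tY^t(a)=\infty$. Then*
$$m^t(a)\,|Y^t(a)|=o(t).$$

*Proof.* Integrate (C1) over the square $[s,t]^2$. Since the functions $\ell_k$ are affine, this gives
$$\sum_{b\in V}\big(m^t(b)-m^s(b)\big)\,Y^t(b)\le\sum_{b\in V}\big(m^t(b)-m^s(b)\big)\,Y^s(b).\tag{3.4}$$

It suffices to prove the claim along any sequence $t\to\infty$ on which $m^t/t$ converges to a probability vector $p$. Put $\hat x=\sum_bp_b\,b$. This point is the limit of the averages $\frac1t\int_0^tx^s\,ds$ along the sequence. For each $k$, (C1) and (3.2) give
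$$\int_0^t\ell_k(x^s)\,ds\le-Y^t(x_k)\le C_0 .$$
Hence $\ell_k(\hat x)\le0$. So $Y^s(\hat x)=\sum_bp_bY^s(b)$ is nonincreasing in $s$, and by (3.2) it has a finite limit $y_\infty$. Using (3.2) again, $\sup_sY^s(b)<\infty$ whenever $p_b>0$. In particular, $p_a=0$.

Now fix $s$, divide (3.4) by $t$, and pass to the limit along the sequence. The right side tends to $Y^s(\hat x)$. On the left, the terms with $p_b>0$ sum to $Y^t(\hat x)+o(1)$, which tends to $y_\infty$. Each term with $p_b=0$ is at least $-o(1)$. Therefore
$$\limsup\frac{(m^t(a)-m^s(a))\,Y^t(a)}t\le Y^s(\hat x)-y_\infty .$$
Since $m^s(a)/m^t(a)\to0$, the same bound holds for $\limsup m^t(a)Y^t(a)/t$. Letting $s\to\infty$ shows that this upper limit is at most $0$. The lower limit is at least $-C_0p_a=0$. $\square$

We next select time windows on which all masses grow regularly. The product $\Pi(t)=\prod_{a\in V}(1+m^t(a))$ is at most $(1+t)^{|V|}$. So there are infinitely many powers of two, $\tau$, with $\Pi(2\tau)\le4^{|V|}\Pi(\tau)$. Each factor is nondecreasing, so for these $\tau$,
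$$m^{2\tau}(a)\le4^{|V|}\big(1+m^\tau(a)\big)\qquad\forall a\in V.\tag{3.5}$$

We pass to a subsequence on which the ordering of the numbers $m^{2\tau}(a)$, $a\in V$, is fixed. By Lemma 3.1 and weak compactness of bounded sets of measures, we may also assume that for every continuous $\varphi$ on $P$,
$$\begin{aligned}\frac1\tau\int_\tau^{2\tau}\varphi(x^t)\,dt&\to\int\varphi\,d\mu,\\ \frac1\tau\int_\tau^{2\tau}\varphi(x^t)\,\ell^t\,dt&\to\int\varphi\,d\Gamma,\\ \frac1\tau\int_\tau^{2\tau}\varphi(x^t)\,\|\ell^t\|_P\,dt&\to\int\varphi\,d\sigma.\end{aligned}\tag{3.6}$$
Here $\mu$ is a probability measure and $\sigma$ is a finite positive measure. The finite measure $\Gamma$ takes values in the space of affine functions on $P$. From now on, $\tau$ runs through this subsequence.

Write $\Gamma_u$ for the signed measure obtained by evaluating $\Gamma$ at $u\in P$. Let $z\mapsto G_z$ be the density, with respect to $\mu$, of the absolutely continuous part of $\Gamma$. Each $G_z$ is an affine function. Define the set of *improving vertices*
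$$V^-=\big\{a\in V:\ \mu\{z:G_z(a)<0\}>0\big\}.$$

**Lemma 3.3.** *(i) There is a Borel set $\Omega$ with $\mu(\Omega)=1$, on which $\Gamma=G\mu$, such that every $z\in\Omega$ is a cluster point of $\{x_k\}$ and satisfies*
$$\ell_k(z)\le\|G_z\|_P\sum_{b\in V^-}\lambda_k(b)\qquad\forall k.\tag{3.7}$$

*(ii) Every $a\in V^-$ has $\sup_tY^t(a)=\infty$.*

*Proof.* (i) Fix $k$. Multiply $\ell_k(x^t)+\ell^t(x_k)\le0$ by $\varphi(x^t)\ge0$ and apply (3.6). This shows that the signed measure $\ell_k\mu+\Gamma_{x_k}$ is nonpositive. So is its absolutely continuous part, and hence
$$\ell_k(z)\le-G_z(x_k)=-\sum_{b\in V}\lambda_k(b)\,G_z(b)\qquad\text{for $\mu$-almost every }z .$$
For $b\notin V^-$, we have $G_z(b)\ge0$ almost everywhere. Remove from the support of $\mu$ these countably many exceptional sets, and also a null set carrying the singular part of $\Gamma$. Let $\Omega$ be what remains. Every point in the support of $\mu$ is a cluster point, by (3.6).

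(ii) Suppose that $Y^t(a)$ is bounded, and let $\varphi$ be Lipschitz. Summation by parts gives
$$\Big|\int_\tau^{2\tau}\varphi(x^t)\,\ell^t(a)\,dt\Big|\le\sup_t|Y^t(a)|\,\Big(2\|\varphi\|_\infty+\operatorname{Lip}(\varphi)\sum_{k:\,\tau\le t_k\le2\tau}\|x_{k+1}-x_k\|\Big).$$
The sum has at most $1+\tau/\underline\alpha$ terms, so by (C2) the right side is $o(\tau)$. Thus $\Gamma_a=0$, and $a\notin V^-$. $\square$

*Proof of Theorem 3.1.* Suppose first that $m^t(b)$ is bounded for every $b\in V^-$. This includes the case $V^-=\emptyset$. Take $z\in\Omega$. By (3.7), the positive increments of $E_n(z)$ are summable. Since $E_n(z)$ is bounded below, it converges. As $z$ is a cluster point, (C3) shows that the limit is $0$, and then that $x_n\to z$.

It remains to rule out the other case. Let $a\in V^-$ have the largest mass $m^{2\tau}$ among the vertices of $V^-$, and suppose that $m^t(a)\to\infty$. Lemma 3.3(ii), Lemma 3.2 and (3.5) give
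$$m^{2\tau}(a)\max_{\tau\le t\le2\tau}|Y^t(a)|=o(\tau).\tag{3.8}$$

*Step 1: a set on which $a$ improves.* Choose a compact set $S\subset\{z\in\Omega:G_z(a)<0\}$ with $\mu(S)>0$. Then $\Gamma_a(S)=-2\eta$ for some $\eta>0$. Let $S_\epsilon$ be the closed $\epsilon$-neighborhood of $S$ in $P$. Since $S$ is closed, we can fix $\epsilon>0$ with
$$(|\Gamma_a|+\sigma)(S_{2\epsilon}\setminus S)\le\eta.\tag{3.9}$$
For each $z\in S$, take $\beta_z$ and $r_z\le\epsilon$ from (3.3). Finitely many of the open balls $B(z,r_z)$ cover $S$. Let $Z$ be the set of their centers, and let $U$ be their union.

*Step 2: the visits to $S$ form few intervals.* Fix $z\in Z$. Consider the connected components of
$$\{t\in[\tau,2\tau]:E^t(z)<2\beta_z\},$$
and keep those containing a time with $E^t(z)\le\beta_z$. On each kept component, except possibly the last, the continuous function $E^t(z)$ rises by at least $\beta_z$. By (3.7) and the choice of $a$, its positive variation on $[\tau,2\tau]$ is at most $\|G_z\|_P\,|V|\,m^{2\tau}(a)$. So $\mathcal O(m^{2\tau}(a))$ components are kept.

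Let $H_\tau$ be the union of the kept components over all $z\in Z$. It is a disjoint union of $\mathcal O(m^{2\tau}(a))$ intervals. The integral of $\ell^t(a)$ over each interval is a difference of two values of $Y^t(a)$. Hence (3.8) yields
$$\frac1\tau\int_{H_\tau}\ell^t(a)\,dt\to0.\tag{3.10}$$

*Step 3: the contradiction.* By (3.3), for large $\tau$ and $t\in[\tau,2\tau]$,
$$x^t\in U\ \Rightarrow\ t\in H_\tau\ \Rightarrow\ x^t\in S_\epsilon .$$
Choose continuous functions on $P$ with
$$\mathbf 1_S\le\varphi_1\le\mathbf 1_U\le\mathbf 1_{S_\epsilon}\le\varphi_2\le\mathbf 1_{S_{2\epsilon}} .$$
Then $\varphi_1(x^t)\le\mathbf 1_{H_\tau}(t)\le\varphi_2(x^t)$. By (3.6) and (3.9),
$$\limsup\frac1\tau\int_{H_\tau}\ell^t(a)\,dt\le\int\varphi_1\,d\Gamma_a+\int(\varphi_2-\varphi_1)\,d\sigma\le-2\eta+\eta<0 .$$
This contradicts (3.10). $\square$

### 3.3 The proximal point method

**Theorem 3.2.** *Let $f$ be a polyhedral Bregman kernel on $P$. Let $T$ be monotone, with $T+N_P$ maximal monotone, where $N_P$ is the normal cone of $P$. Let $\{x_k\}$ satisfy (3.1), with $\inf_k\alpha_k>0$ and with convergent series $\sum_ke_k$ and $\sum_k\langle e_k,x_k\rangle$. If (1.2) has a solution, then $\{x_k\}$ converges to a solution of (1.2).*

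*Proof.* Put $\ell_k(u)=\langle v_k,u-x_k\rangle$. Monotonicity gives (C1), and also $\ell_k(x^*)\le0$ for a solution $x^*$. Summing (2.1), we get for every $u\in P$
$$D(u,x_n)+\sum_{k\le n}D(x_k,x_{k-1})=D(u,x_0)+Y_n(u)-\sum_{k\le n}\langle e_k,u-x_k\rangle.\tag{3.11}$$

With $u=x^*$, this shows that $D(x^*,x_n)$ is bounded and that $\sum_kD(x_k,x_{k-1})<\infty$. So $\{x_k\}$ is bounded, and (C2) follows from Lemma 2.1(i).

By (3.11), $D(u,x_n)-Y_n(u)$ has a finite limit $\rho(u)$ for every $u\in P$. Thus $E_n(u)=D(u,x_n)+o(1)$, and Lemma 2.1(ii) gives (C3). We apply Theorem 3.1 on the intersection of $P$ with a cube containing the sequence, and obtain $x_k\to\bar x\in P$.

Let $v\in(T+N_P)(u)$. Then $\langle v,u-x_k\rangle\ge\ell_k(u)$ for all $k$. Since $Y_n(u)$ is bounded below, $\limsup_k\ell_k(u)\ge0$. Hence $\langle v,u-\bar x\rangle\ge0$. By maximality, $0\in(T+N_P)(\bar x)$. $\square$

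**Corollary 3.1.** *Let $f$ be a boundary coercive Bregman function on $P$, and let $T$ be maximal monotone. Suppose that (1.2) has a solution. Then every sequence in $\operatorname{int}P$ with*
$$0\in\alpha_kT(x_k)+\nabla f(x_k)-\nabla f(x_{k-1}),\qquad\inf_k\alpha_k>0,$$
*converges to a solution of (1.2).*

*Proof.* Since $x_1\in\operatorname{dom}T\cap\operatorname{int}P$, the operator $T+N_P$ is maximal monotone [21]. Apply Lemma 2.2 and Theorem 3.2. $\square$

### 3.4 Variance-reduced and extragradient methods

We first put Theorem 3.1 in the form needed for (1.1).

**Lemma 3.4.** *Assume (A2) and (A4). Let $\{x_k\}_{k\ge1}\subset\operatorname{dom}g$ be bounded with $x_{k+1}-x_k\to0$. Let $\ell_k$ be affine functions with*
$$\ell_k(u)\le\langle F(x_k),u-x_k\rangle+g(u)-g(x_k)\qquad\forall u.\tag{3.12}$$
*If (C3) holds for all $u\in P$, with a constant stepsize $\alpha$, then $\{x_k\}$ converges to a solution of (1.1).*

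*Proof.* Monotonicity and (3.12) give (C1). Theorem 3.1, applied on the intersection of $P$ with a large cube, gives $x_k\to\bar x$. For $u\in\operatorname{dom}g$, the sequence $Y_n(u)$ is bounded below. So by (3.12) and lower semicontinuity,
$$0\le\limsup_k\ell_k(u)\le\langle F(\bar x),u-\bar x\rangle+g(u)-g(\bar x).\qquad\square$$

Note that (3.12) and monotonicity also imply $\ell_k(x^*)\le0$ for every solution $x^*$.

**Theorem 3.3.** *Assume (A1)–(A4), and let $0<\alpha\le\sqrt{\gamma\theta}/(4\bar L)$. Then the sequence $\{x_s\}$ of Algorithm 1 converges almost surely to a solution of (1.1).*

*Proof.* *Step 1: an exact identity.* Let $\mathbb E_s$ be the expectation conditional on everything drawn before $\delta_s$. Put
$$r_s=\mathbb E_s\delta_s=F(x_s)-F(w_{s-1}),\qquad d_s=\sum_j\pi_{s,j}D(x_{s+1},x_j),\qquad\zeta_s=\frac{\alpha^2}\gamma\|\delta_s\|_*^2,$$
and $d_{-1}=0$. Define also
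$$W_n(u)=\sum_{j\le n}\sum_{s\ge n}\pi_{s,j}D(u,x_j),\qquad\mathcal M_n(u)=\alpha\sum_{s<n}\langle\delta_s-r_s,u-x_s\rangle.$$
Each of these random variables takes finitely many values, so it is integrable.

We have $W_0(u)=cD(u,x_0)$, where $c=\sum_{j\le0}\sum_{s\ge0}\pi_{s,j}$. The column sums of $\pi$ give $W_n(u)\ge D(u,x_n)$ and
$$W_{s+1}(u)-W_s(u)=D(u,x_{s+1})-\sum_j\pi_{s,j}D(u,x_j).$$

By (A4), there is $q_{s+1}\in\partial g(x_{s+1})$ with
$$\sum_j\pi_{s,j}\nabla f(x_j)-\nabla f(x_{s+1})=\alpha\big(q_{s+1}+F(w_s)+\delta_s\big).$$
Let $\ell_k(u)=\langle F(x_k)+q_k,u-x_k\rangle$, which satisfies (3.12). Averaging (2.1) with the weights $\pi_{s,j}$ gives
$$W_{s+1}(u)-W_s(u)+d_s=\alpha\ell_{s+1}(u)+\alpha\langle\delta_s-r_{s+1},u-x_{s+1}\rangle.$$
We sum this and use $r_0=0$. For every $u\in P$,
$$\begin{aligned}&W_n(u)+\alpha\langle r_n,u-x_n\rangle+\sum_{s<n}d_s\\&\qquad=cD(u,x_0)+Y_n(u)+\mathcal M_n(u)+\alpha\sum_{s<n}\langle\delta_s,x_s-x_{s+1}\rangle.\end{aligned}\tag{3.13}$$

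*Step 2: summability.* Strong convexity and the choice of $w_s$ give
$$2d_s\ge\gamma\|x_{s+1}-x_s\|^2,\qquad2d_s\ge\theta\|x_{s+1}-w_s\|^2 .$$
By Jensen's inequality, (A3) and the bound on $\alpha$,
$$\alpha^2\|r_s\|_*^2\le\mathbb E_s\zeta_s\le d_{s-1}/8.\tag{3.14}$$
Young's inequality then gives, for $u\in K$,
$$\alpha|\langle\delta_s,x_s-x_{s+1}\rangle|\le\zeta_s+\tfrac12d_s,\qquad\alpha|\langle r_n,u-x_n\rangle|\le\tfrac18d_{n-1}+\tfrac12W_n(u).\tag{3.15}$$
Substituting in (3.13), we get
$$\tfrac12W_n(u)+\tfrac38\sum_{s<n}d_s-Y_n(u)\le cD(u,x_0)+\mathcal M_n(u)+\sum_{s<n}\zeta_s.\tag{3.16}$$

Take $u=x^*$, so that $Y_n(x^*)\le0$. Taking expectations and using (3.14) yields
$$\mathbb E\sum_sd_s\le4cD(x^*,x_0),\qquad\mathbb E\sum_s\zeta_s\le\tfrac c2D(x^*,x_0).\tag{3.17}$$

By (3.16) and (3.17), the martingale $\mathcal M_n(x^*)$ is bounded below by an integrable random variable. It therefore converges almost surely. Also,
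$$\alpha^2\,\mathbb E\|\delta_s-r_s\|_*^2\le4\,\mathbb E\zeta_s,\tag{3.18}$$
so the martingale $R_n=\alpha\sum_{s<n}(\delta_s-r_s)$ is bounded in $L^2$ and converges almost surely. Finally, $\mathcal M_n(u)=\mathcal M_n(x^*)+\langle R_n,u-x^*\rangle$. Hence there is a single event of probability one on which $\sum_s(d_s+\zeta_s)<\infty$ and $\mathcal M_n(u)$ converges for every $u$.

*Step 3: pathwise convergence.* Fix an outcome in this event. By (3.16), $\{x_n\}$ is bounded. Since $d_n\to0$, we have $x_{n+1}-x_n\to0$ and $r_n\to0$. By (3.13) and (3.15), $W_n(u)-Y_n(u)$ converges for every $u\in P$. For $n>N$,
$$D(u,x_n)\le W_n(u)\le\sum_{j=n-N}^nD(u,x_j).$$
So by Lemma 2.1(ii), along any subsequence, $W_n(u)\to0$ if and only if $x_n\to u$. This proves (C3), and Lemma 3.4 applies. $\square$

With the recent snapshots of [24], the snapshot index changes at most iterations, so $F(w_s)$ usually has to be recomputed. We therefore use periodic snapshots for the complexity bound. The order of this bound is known from [1]. The new point is that it holds together with almost sure convergence.

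**Corollary 3.2.** *Assume (A1)–(A4), with an oracle that costs two component evaluations. Run Algorithm 1 with periodic snapshots and $\alpha=1/(6\bar L\sqrt M)$. For a compact set $C\subset K$ containing $x^*$, put*
$$\Theta=\max_{u\in C}D(u,x_0),\qquad\operatorname{Gap}(z)=\sup_{u\in C}\{\langle F(u),z-u\rangle+g(z)-g(u)\}.$$
*Then $\{x_s\}$ converges almost surely to a solution, and*
$$\mathbb E\operatorname{Gap}\Big(\frac1n\sum_{k=1}^nx_k\Big)\le\frac{36\,\bar L\,\Theta\sqrt M}n .$$
*An expected gap of $\varepsilon$ is thus reached with $\mathcal O(M+\sqrt M\,\bar L\Theta/\varepsilon)$ component evaluations.*

*Proof.* Convergence follows from Theorem 3.3. By (3.12), monotonicity and convexity, $\alpha n$ times the gap is at most $\max_{u\in C}(-Y_n(u))$.

Define $\phi(y)=\sup_{u\in K}\{\langle y,u-x_0\rangle-D(u,x_0)\}$. Up to a linear term, this is the conjugate of a $1$-strongly convex function. It is therefore $1$-smooth for $\|\cdot\|_*$, and $\phi(0)=0$. By (3.18),
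$$\mathbb E\,\phi(R_n)\le2\,\mathbb E\sum_s\zeta_s .$$
Moreover, $\max_{u\in C}\mathcal M_n(u)\le\Theta+\phi(R_n)+\mathcal M_n(x_0)$, and the last term has mean zero. Now (3.16) and (3.17) give
$$\mathbb E\max_{u\in C}(-Y_n(u))\le(c+1)\Theta+3\,\mathbb E\sum_s\zeta_s\le\big(1+\tfrac{5c}2\big)\Theta .$$
For periodic snapshots $c=2-1/M$, so the right side is at most $6\Theta$. Finally, $n$ iterations use at most $M+3n$ component evaluations. $\square$

We close with the deterministic two-step methods. Write
$$\operatorname{Prox}_z(y)=\arg\min_x\{\alpha g(x)+\alpha\langle y,x\rangle+D(x,z)\}.$$
Starting from $x_0=z_0\in K\cap P^\circ$, let
$$x_k=\operatorname{Prox}_{z_{k-1}}(h_k),\qquad z_k=\operatorname{Prox}_{z_{k-1}}(F(x_k)).$$
The choice $h_k=F(z_{k-1})$ is mirror-prox [18]. The choice $h_k=F(x_{k-1})$ is optimistic mirror descent, the Bregman form of Popov's method.

**Theorem 3.4.** *Assume (A1), (A2) and (A4). Let $\alpha>0$, with $\alpha L<1$ for mirror-prox and $\alpha L<\sqrt2-1$ for optimistic mirror descent. Then $\{x_k\}$ and $\{z_k\}$ converge to the same solution of (1.1).*

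*Proof.* By (A4), $q_k=(\nabla f(z_{k-1})-\nabla f(z_k))/\alpha-F(x_k)$ lies in $\partial g(z_k)$. So the affine function
$$\ell_k(u)=\langle F(x_k),u-x_k\rangle+g(z_k)+\langle q_k,u-z_k\rangle-g(x_k)$$
satisfies (3.12). By (2.1),
$$D(u,z_k)-D(u,z_{k-1})=\alpha\ell_k(u)-d_k,\qquad d_k:=D(z_k,z_{k-1})+\alpha\ell_k(z_k).\tag{3.19}$$

Put $a_k=\|z_k-x_k\|$, $b_k=\|x_k-z_{k-1}\|$ and $\kappa=\alpha L$. Testing the optimality condition for $x_k$ at $z_k$, and using (2.1), gives
$$d_k\ge D(z_k,x_k)+D(x_k,z_{k-1})+\alpha\langle F(x_k)-h_k,z_k-x_k\rangle.$$
For mirror-prox, it follows that $d_k\ge\frac12a_k^2+\frac12b_k^2-\kappa a_kb_k$. For the optimistic method, $\|x_k-x_{k-1}\|\le b_k+a_{k-1}$, and so
$$d_k-\tfrac\kappa2(a_k^2-a_{k-1}^2)\ge\big(\tfrac12-\kappa\big)a_k^2+\tfrac12b_k^2-\kappa a_kb_k .$$
In each case the quadratic form on the right is positive definite under the stated condition on $\kappa$.

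Summing (3.19) at $u=x^*$ gives $D(x^*,z_n)+\sum_{k\le n}d_k\le D(x^*,z_0)$. Hence $a_k,b_k\to0$, the series $\sum_kd_k$ converges, and both sequences are bounded. By (3.19), $D(u,z_n)-Y_n(u)$ converges for every $u\in P$. Since $z_n-x_n\to0$, Lemma 2.1(ii) gives (C3). Lemma 3.4 completes the proof. $\square$

## 4 Examples

**Example 4.1 (Matrix games).** Consider
$$\min_x\max_y\ \langle Ax,y\rangle+g_1(x)-g_2(y)$$
on a product of two simplices. Let $g_1$ and $g_2$ be convex and lower semicontinuous, each finite at some positive point of its simplex. The entropy $f(z)=\sum_iz_i\log z_i$ on the nonnegative orthant satisfies (A4) for the norm $(\|x\|_1^2+\|y\|_1^2)^{1/2}$. The row and column oracle used in [1, 24] satisfies (A3) with $\bar L=\max_{i,j}|A_{ij}|$.

For the stepsizes of Theorem 3.3, Algorithm 1 therefore converges almost surely to a saddle point, for every matrix $A$. This includes the iteration and the game of [24, Example 4.1]. The functions $g_i$ may be nonsmooth and may impose curved constraints.

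**Example 4.2 (Extensive-form games).** In sequence form, a finite two-player zero-sum game with perfect recall is a bilinear problem on a polytope. A suitably weighted dilated entropy is continuous and strongly convex on that polytope [13], and is essentially smooth relative to its affine hull. So Theorem 3.4 gives convergence of the corresponding optimistic method to an equilibrium in every such game. The uniqueness hypothesis of [17] is not needed for convergence.

**Example 4.3 (Primal–dual splitting).** For $i=1,2$, let the pair $(f_i,g_i)$ satisfy (A4), with $f_i$ $1$-strongly convex on its whole domain. The Bregman primal–dual method of Chambolle and Pock [8], with stepsizes $\alpha_1$ and $\alpha_2$, is (3.1) with unit stepsizes, no errors, and
$$f(x,y)=\frac{f_1(x)}{\alpha_1}+\frac{f_2(y)}{\alpha_2}-\langle Ax,y\rangle,\qquad T(x,y)=\big(\partial g_1(x)+A^{\mathsf T}y,\ \partial g_2(y)-Ax\big).$$
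Let $\|A\|$ be the norm of the bilinear form $\langle Ax,y\rangle$. If $\alpha_1\alpha_2\|A\|^2<1$, then $f$ is strongly convex. By Theorem 3.2, the iterates converge to a saddle point whenever one exists.

**Example 4.4 (Two hypotheses that cannot be dropped).** Bolte and Pauwels [4, Corollary 10] construct a Legendre function that is continuous on a closed square, for which mirror descent on a linear objective does not converge. That iteration is (3.1) with a constant operator. So strict convexity must hold on all of $P$, and not only in its interior.

The condition $\inf_k\alpha_k>0$ cannot be replaced by $\sum_k\alpha_k=\infty$. Take the Euclidean kernel in the plane, let $T$ be rotation by a right angle, and let $\alpha_k=1/k$. Each step multiplies the norm by $(1+k^{-2})^{-1/2}$ and turns the iterate by the angle $\arctan(1/k)$. For $x_0\neq0$, the cluster points fill a circle.

## 5 Conclusions

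For solvable finite-dimensional monotone problems and polyhedral Bregman kernels, we have proved the following.

(i) The Bregman proximal point method, with stepsizes bounded away from zero, converges without paramonotonicity. This covers every boundary coercive Bregman function and every maximal monotone operator.

(ii) Under (A1)–(A4), a single-loop variance-reduced method converges almost surely and has complexity $\mathcal O(M+\sqrt M\,\bar L\Theta/\varepsilon)$. This answers the question of [2] for these setups, including the entropy setup.

(iii) Under (A1), (A2) and (A4), mirror-prox and optimistic mirror descent converge for the stepsizes of Theorem 3.4.

The argument gives no rate for the last iterate. For optimistic multiplicative weights, no rate can hold uniformly over matrix games [6]. Our results do not cover kernels that are infinite on the boundary, or kernels whose gradient blows up along a curved boundary.
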